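# Learning Homogenization with One Fourier Layer: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic homogenization determines the effective behavior of a composite material from a cell problem whose coefficient is typically discontinuous. Bhattacharya, Kovachki, Rajan, Stuart and Trautner showed that Fourier neural operators approximate the solution of this problem, and the effective tensor, uniformly over $L^2$-compact sets of coefficients. Their argument rests on an extension theorem and on the general universality theorem for Fourier neural operators. This paper gives a short, self-contained proof that needs neither. Because the cell problem commutes with translations, the network can be obtained from the Stone–Weierstrass theorem and a Riemann sum. The hypotheses are unchanged, and the conclusion is slightly stronger: one Fourier layer suffices, with constant bias and with linear lifting and projection.

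## 1. Introduction

A homogenized model replaces a rapidly oscillating coefficient by a constant tensor. Computing that tensor requires solving a partial differential equation for each new microstructure, so it is attractive to learn the solution operator once. The approximation theorems of Bhattacharya et al. [1] show that the Fourier neural operator (FNO) is expressive enough for this task, even for materials with jumps and corners.

Our aim is to prove those theorems from first principles. Subsection 1.1 sets up the problem and lists the contributions, Subsection 1.2 compares the argument with earlier work, and Subsection 1.3 states the one stability result that we need.

### 1.1. Problem Formulation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and write $|\cdot|$ for the Euclidean or Frobenius norm. For $0<\alpha\le\beta$, let $\mathsf{PD}_{\alpha,\beta}$ be the set of symmetric fields $A\in L^\infty(\mathbb T^d;\mathbb R^{d\times d})$ such that

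$$\alpha|\xi|^2\le \xi\cdot A(y)\xi\le\beta|\xi|^2\qquad\text{for all }\xi\in\mathbb R^d\text{ and almost all }y .$$

This set always carries the $L^2$ metric, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. The space $\dot H^1$ consists of the mean-zero functions in $H^1(\mathbb T^d)$, with norm $\|u\|_{\dot H^1}=\|\nabla u\|_{L^2}$.

For $A\in\mathsf{PD}_{\alpha,\beta}$ and each standard basis vector $e_\ell$, the Lax–Milgram lemma gives a unique $\chi_\ell\in\dot H^1$ solving the *cell problem*

$$\int_{\mathbb T^d}A(e_\ell+\nabla\chi_\ell)\cdot\nabla w\,dy=0\qquad\text{for all }w\in\dot H^1. \tag{1.1}$$

The effective tensor $\overline A$ is defined by

$$\overline A e_\ell=\int_{\mathbb T^d}A(e_\ell+\nabla\chi_\ell)\,dy. \tag{1.2}$$

The maps to be approximated are

$$G:A\mapsto\chi=(\chi_1,\dots,\chi_d),\qquad F:A\mapsto\overline A .$$

The contributions are as follows.

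1. We give a short proof of Theorems 3.3 and 3.4 of [1], which concern $G$ and $F$. It covers every dimension, every compact set of coefficients and every activation admitted there. It cites no approximation theorem for neural networks or neural operators.
2. We show that a single translation-equivariant Fourier layer suffices. The output approximating $\chi$ has mean exactly zero.
3. We deduce the version of the theorem in expectation, which is stated in [1] with only an indication of proof.

Section 2 records the translation symmetry, and Section 3 defines the networks and states the theorems. Appendices A and B contain the proofs.

### 1.2. Literature Review

The proof in [1] has three stages. An energy estimate and two convergence lemmas show that $G$ is continuous. Dugundji's theorem [4] extends $G$ to all of $L^2$. The network is then supplied by the universality theorem of Kovachki, Lanthaler and Mishra [6, Theorem 5].

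Most of the work lies in that last theorem. Its proof reduces to $L^2$-valued operators and truncates both input and output. It then builds one FNO that returns Fourier coefficients as constant functions, a second that approximates the map between coefficients, and a third that emulates the inverse transform. Finally it controls the error of their composition. Our proof has no extension, no emulation of either transform and no composition of approximate networks.

Other routes are available. Lanthaler, Li and Stuart [8] prove universality with one hidden layer whose only nonlocal operation is averaging. They still construct an encoder and a decoder, realized by nonlinear, position-dependent lifting and projection networks. Nguyen and Schneider [11] treat the elastic cell problem by emulating the Moulinec–Suquet iteration. Their result needs no compactness, but it uses higher integrability of the solution and multipliers with infinitely many modes, which the definition in [1] excludes. A one-layer FNO also appears in work on boundary integral operators [3, Lemma 4.4].

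The ingredients of our argument are known.

- Boyd and Chua [2] reduce a time-invariant operator to a single functional and apply the Stone–Weierstrass theorem. The same reduction underlies universality results for convolutional networks by Yarotsky [14], Petersen and Voigtlaender [12], and Kumagai and Sannai [7].
- Producing monomials by differentiating an activation with respect to its weights is the classical argument found in [9, 13].
- Smoothing and then replacing the integral by a sum of translates is modeled on the usual proof that a dense invariant subspace is a core for a semigroup generator [5, Section II.1].

Lemma B.1 combines the first two ideas, and we claim no novelty for its method. What we add is the observation that these ideas give a complete proof of the theorems of [1]. In particular, one convolution provides point values, control of gradients and the mean-zero constraint, without adding a layer.

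### 1.3. Stability Estimates

Apart from unique solvability, we use only the following analytic fact about the cell problem.

**Proposition 1.1.** *The maps $G:\mathsf{PD}_{\alpha,\beta}\to\dot H^1(\mathbb T^d;\mathbb R^d)$ and $F:\mathsf{PD}_{\alpha,\beta}\to\mathbb R^{d\times d}$ are continuous.*

This continuity is also established in [1]. Appendix A proves it in a few lines by applying the energy estimate to a smooth comparison function, which removes the need for subsequence arguments.

## 2. Microstructures and Translations

As in [1], a class of microstructures is an arbitrary compact set $K\subset\mathsf{PD}_{\alpha,\beta}$. No regularity of interfaces is assumed.

For a function $u$ on the torus, put $\tau_xu=u(\cdot+x)$. Translations preserve $\mathsf{PD}_{\alpha,\beta}$. A change of variables in (1.1) and (1.2), together with uniqueness, gives

$$G(\tau_xA)=\tau_xG(A),\qquad F(\tau_xA)=F(A). \tag{2.1}$$

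We do not assume that $K$ is invariant under translations. However, the larger set

$$K^*=\{\tau_xA:\ x\in\mathbb T^d,\ A\in K\}\subset\mathsf{PD}_{\alpha,\beta} \tag{2.2}$$

is still compact, because $(x,A)\mapsto\tau_xA$ is continuous from $\mathbb T^d\times L^2$ to $L^2$.

## 3. Universal Approximation Results

This section recalls the architecture, singles out the subclass that we use, and states the theorems.

### 3.1. Definitions of Neural Operators

Fix any non-polynomial activation $\sigma\in C^\infty(\mathbb R)$. In [1] it is also required to be globally Lipschitz, which we do not need. Write $\widehat v(k)=\int_{\mathbb T^d}v(y)e^{-2\pi ik\cdot y}\,dy$.

**Definition 3.1 (Fourier Neural Operator [1, 10]).** An FNO is a composition $\mathcal Q\circ\mathsf L_{T-1}\circ\cdots\circ\mathsf L_0\circ\mathcal P$. The lifting $\mathcal P$ into $\mathbb R^{d_v}$ and the projection $\mathcal Q$ out of $\mathbb R^{d_v}$ act pointwise. The layers are

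$$(\mathsf L_tv)(x)=\sigma\Big(W_tv(x)+b_t(x)+\sum_{|k|\le k_{\max}}P_t^k\,\widehat v(k)\,e^{2\pi ik\cdot x}\Big),$$

where $W_t\in\mathbb R^{d_v\times d_v}$, $P_t^k\in\mathbb C^{d_v\times d_v}$, $b_t:\mathbb T^d\to\mathbb R^{d_v}$, the sum is real, and $\sigma$ acts on each component.

**Definition 3.2 (Shallow FNO).** A shallow FNO with values in $\mathbb R^m$ is a map

$$\Phi(A)(x)=\sum_{j=1}^Jc_j\,\sigma\big(\theta_j+\langle p_j,\tau_xA\rangle\big), \tag{3.1}$$

where $c_j\in\mathbb R^m$, $\theta_j\in\mathbb R$, and each $p_j:\mathbb T^d\to\mathbb R^{d\times d}$ is a trigonometric polynomial.

Such a map is exactly an FNO with $T=1$. Indeed, expanding $p_j$ gives the finite sum

$$\langle p_j,\tau_xA\rangle=\sum_k\sum_{r,s=1}^d\widehat p_j(-k)_{rs}\,\widehat A(k)_{rs}\,e^{2\pi ik\cdot x}. \tag{3.2}$$

Take $d_v=\max(J,d^2)$, let $\mathcal P$ list the entries of $A$, and let row $j$ of $P_0^k$ list the entries of $\widehat p_j(-k)$. Set $W_0=0$, $b_0=(\theta_j)_j$ and $\mathcal Qv=\sum_{j\le J}c_jv_j$, and fill all unused positions with zeros.

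Shallow FNOs have two properties that we will use.

- **(S1)** They form a vector space that is closed under translation of the output, since $\langle p,\tau_{x-y}A\rangle=\langle\tau_yp,\tau_xA\rangle$.
- **(S2)** By (3.2), each output $\Phi(A)$ is smooth, and $\nabla\Phi(A)(x)$ is jointly continuous in $(A,x)\in L^2\times\mathbb T^d$.

### 3.2. Main Theorems

The next two statements are Theorems 3.3 and 3.4 of [1], with the added conclusion that the FNO is shallow.

**Theorem 3.3.** *For every $L^2$-compact set $K\subset\mathsf{PD}_{\alpha,\beta}$ and every $\epsilon>0$, there is a shallow FNO $\Psi:K\to\dot H^1(\mathbb T^d;\mathbb R^d)$ with*

$$\sup_{A\in K}\|G(A)-\Psi(A)\|_{\dot H^1}<\epsilon .$$

**Theorem 3.4.** *For every $L^2$-compact set $K\subset\mathsf{PD}_{\alpha,\beta}$ and every $\epsilon>0$, there is a shallow FNO $\Phi:K\to L^\infty(\mathbb T^d;\mathbb R^{d\times d})$ with*

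$$\sup_{A\in K}\,\sup_{x\in\mathbb T^d}|F(A)-\Phi(A)(x)|<\epsilon .$$

Compactness can be dropped if the error is measured on average.

**Corollary 3.5.** *For every Borel probability measure $\mu$ on $\mathsf{PD}_{\alpha,\beta}$ and every $\epsilon>0$, there is a shallow FNO $\Psi:\mathsf{PD}_{\alpha,\beta}\to\dot H^1(\mathbb T^d;\mathbb R^d)$ with*

$$\mathbb E_{A\sim\mu}\|G(A)-\Psi(A)\|_{\dot H^1}<\epsilon .$$

All three results are proved in Appendix B.

## 4. Conclusions

A general universality theorem must handle operators that break translation symmetry, so its proof has to encode position in the network. The cell problem has the same symmetry as a Fourier layer, and that construction is therefore unnecessary here. It is enough to approximate one continuous functional of the coefficient.

The proofs of the two theorems use only continuity and (2.1), so they apply to any other periodic cell problem with these two properties. Like the theorems of [1], they give no bound on the width or on the number of modes.

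## Appendix A. Proofs of Stability Estimates

**Proof of Proposition 1.1.** Fix $\ell$, and let $u_A,u_B$ solve (1.1) for $A,B\in\mathsf{PD}_{\alpha,\beta}$. Take any smooth $v\in\dot H^1$ and put $w=u_B-v$. Using the equation for $B$ and then the equation for $A$, we find

$$
\begin{aligned}
\alpha\|w\|_{\dot H^1}^2\le\int B\nabla w\cdot\nabla w
&=-\int B(e_\ell+\nabla v)\cdot\nabla w\\
&=\int\big[A\nabla(u_A-v)+(A-B)(e_\ell+\nabla v)\big]\cdot\nabla w .
\end{aligned}
$$

The Cauchy–Schwarz and triangle inequalities give

$$\|u_B-u_A\|_{\dot H^1}\le\Big(1+\frac{\|A\|_{L^\infty}}{\alpha}\Big)\|u_A-v\|_{\dot H^1}+\frac{\|e_\ell+\nabla v\|_{L^\infty}}{\alpha}\,\|A-B\|_{L^2}.$$

Given $A$, choose $v$ to make the first term as small as desired. With $v$ fixed, the second term tends to zero as $B\to A$ in $L^2$. Hence $G$ is continuous.

By (1.2), each entry of $F(A)$ is the $L^2$ inner product of a row of $A$ with some $e_\ell+\nabla\chi_\ell$. Both factors depend continuously on $A$ in $L^2$, so $F$ is continuous. ∎

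## Appendix B. Proofs of Approximation Theorems

We use two textbook facts about a compact metric space $X$.

- *Stone–Weierstrass:* a subalgebra of $C(X;\mathbb R)$ that contains the constants and separates points is dense.
- *Dini:* a sequence in $C(X;\mathbb R)$ that decreases pointwise to zero converges uniformly.

**Lemma B.1.** *Let $K\subset\mathsf{PD}_{\alpha,\beta}$ be compact, let $f:\mathsf{PD}_{\alpha,\beta}\to\mathbb R^m$ be continuous, and let $\delta>0$. Then there is a shallow FNO $\Phi$ with*

$$|f(\tau_xA)-\Phi(A)(x)|\le\delta\qquad\text{for all }A\in K,\ x\in\mathbb T^d .$$

**Proof.** Let $V\subset C(K^*;\mathbb R)$ be the closed linear span of the functions $B\mapsto\sigma(\theta+\langle p,B\rangle)$, with $\theta$ and $p$ as in Definition 3.2. It suffices to show that $V=C(K^*;\mathbb R)$. We can then approximate each component of $f$ on $K^*$ and substitute $B=\tau_xA$, which gives a map of the form (3.1).

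Taking $p=0$ and $\sigma(\theta)\ne0$ shows that $V$ contains the constants. Given $p_1,\dots,p_n$, put $z_j(B)=\langle p_j,B\rangle$ and $z=(z_1,\dots,z_n)$. Since $\sigma$ is not a polynomial, there is $\theta$ with $\sigma^{(n)}(\theta)\neq0$. For $h>0$, the fundamental theorem of calculus in each variable $t_j$ gives

$$h^{-n}\sum_{s\in\{0,1\}^n}(-1)^{n-s_1-\dots-s_n}\,\sigma(\theta+h\,s\cdot z)=z_1\cdots z_n\int_{[0,1]^n}\sigma^{(n)}(\theta+h\,t\cdot z)\,dt .$$

The left side lies in $V$. Because $z$ is bounded on $K^*$, the right side converges uniformly to $\sigma^{(n)}(\theta)\,z_1\cdots z_n$ as $h\to0$. Thus $V$ contains the algebra generated by the constants and the functionals $\langle p,\cdot\rangle$. These functionals separate points, since trigonometric polynomials are dense in $L^2$. The Stone–Weierstrass theorem completes the proof. ∎

**Proof of Theorem 3.4.** Apply Lemma B.1 with $f=F$ and $\delta=\epsilon/2$. The map $F$ is continuous by Proposition 1.1, and $F(\tau_xA)=F(A)$ by (2.1). ∎

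**Proof of Theorem 3.3.** Consider the real trigonometric polynomial

$$D_N(y)=\sum_{0<|k|\le N}e^{2\pi ik\cdot y}.$$

Convolution with $D_N$ is the projection onto the Fourier modes $0<|k|\le N$.

*Step 1: truncation.* The functions $A\mapsto\|G(A)-D_N*G(A)\|_{\dot H^1}$ are continuous by Proposition 1.1. By Parseval's identity they decrease to zero as $N\to\infty$. Dini's theorem gives an $N$ such that $D=D_N$ satisfies

$$\sup_{A\in K}\|G(A)-D*G(A)\|_{\dot H^1}<\epsilon/3 . \tag{B.1}$$

*Step 2: approximation at one point.* The map $f(A)=(D*G(A))(0)$ is a finite sum of Fourier coefficients of $G(A)$, so it is continuous. By (2.1), $f(\tau_xA)=(D*G(A))(x)$. Lemma B.1 therefore gives a shallow FNO $\Phi$ with $\|D*G(A)-\Phi(A)\|_{L^\infty}\le\delta$ for all $A\in K$. Since $D*D=D$,

$$D*G(A)-D*\Phi(A)=D*\big(D*G(A)-\Phi(A)\big).$$

Letting the gradient fall on the outer kernel, and choosing $\delta$ small, we obtain

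$$\sup_{A\in K}\|D*G(A)-D*\Phi(A)\|_{\dot H^1}\le\delta\,\|\nabla D\|_{L^1}<\epsilon/3 . \tag{B.2}$$

*Step 3: a Riemann sum.* For an integer $M>N$, let $\Gamma=(M^{-1}\mathbb Z^d)/\mathbb Z^d$ and define

$$\Psi(A)(x)=M^{-d}\sum_{y\in\Gamma}D(y)\,\Phi(A)(x-y).$$

By (S1), $\Psi$ is a shallow FNO. Moreover $\sum_{y\in\Gamma}D(y)=0$, because no frequency of $D$ lies in $M\mathbb Z^d$. Hence the smooth function $\Psi(A)$ has mean zero and belongs to $\dot H^1$.

Its gradient is a Riemann sum for

$$\nabla\big(D*\Phi(A)\big)(x)=\int_{\mathbb T^d}D(y)\,\nabla\Phi(A)(x-y)\,dy .$$

By (S2), the integrand is continuous in $(A,x,y)$ on the compact set $K\times\mathbb T^d\times\mathbb T^d$, and so it is uniformly continuous. The Riemann sums therefore converge uniformly in $(A,x)$. For large $M$,

$$\sup_{A\in K}\|D*\Phi(A)-\Psi(A)\|_{\dot H^1}<\epsilon/3 . \tag{B.3}$$

Adding (B.1), (B.2) and (B.3) proves the theorem. ∎

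**Proof of Corollary 3.5.** Let $\rho_n$ be the product Fejér kernel on $\mathbb T^d$. It is an even, nonnegative trigonometric polynomial with integral one. Thus $\rho_n*A\in\mathsf{PD}_{\alpha,\beta}$ for each $A\in\mathsf{PD}_{\alpha,\beta}$, and $\rho_n*A\to A$ in $L^2$ by Fejér's theorem.

Testing (1.1) with $\chi_\ell$ gives $\|G(A)\|_{\dot H^1}\le\sqrt d\,\beta/\alpha$. By Proposition 1.1 and dominated convergence, we can fix $n$ with

$$\mathbb E_{A\sim\mu}\|G(A)-G(\rho_n*A)\|_{\dot H^1}<\epsilon/2 .$$

Let $K$ consist of the elements of $\mathsf{PD}_{\alpha,\beta}$ whose frequencies are among those of $\rho_n$. This set is closed and bounded in a finite-dimensional space, hence compact. Theorem 3.3 gives a shallow FNO $\Psi_0$ with error less than $\epsilon/2$ on $K$. Then $\Psi(A)=\Psi_0(\rho_n*A)$ has expected error less than $\epsilon$. It is a shallow FNO because $\langle p,\tau_x(\rho_n*A)\rangle=\langle\rho_n*p,\tau_xA\rangle$. ∎
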